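# A Short Proof of Consistency for Grammatical Inference by Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rational stochastic language $p$ can be learned by applying Principal Component Analysis to the empirical versions of its residuals $v\mapsto p(uv)$. The main theorem of Bailly, Denis and Ralaivola (2009) states that the projected residuals converge in mean to the true ones, uniformly in $u$, at rate $O(n^{-1/2})$ in the sample size $n$. Its proof relies on the exponential decay of $p$, which comes from a bound on the spectral radius of a minimal automaton. We replace that part of the argument by a single identity, obtained by Gaussian elimination. The whole proof then takes three short steps and uses no result about automata. It also bounds the total squared error over all residuals. The convergence of the linear dependencies, of the inferred automaton and of the eigenvalues follows from the same inequalities.

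## 1. Introduction

Let $\Sigma$ be a finite alphabet. A probability distribution $p$ on $\Sigma^*$ is called a *stochastic language*, and the functions $\dot up:v\mapsto p(uv)$ are its *residuals*. The language is *rational* when its residuals span a space $V_p$ of finite dimension $d$, the *rank* of $p$. These are the distributions that multiplicity automata compute (Carlyle & Paz, 1971; Fliess, 1974). To learn $p$ from a sample, Bailly et al. (2009) estimate $V_p$ by Principal Component Analysis (PCA) and read an automaton off the estimate. Their algorithm and that of Hsu et al. (2012) are the origin of spectral learning in this field.

The consistency theorem (Bailly et al., 2009, Proposition 2) depends on the finiteness of

$$L=\sum_{u,v\in\Sigma^*}p(uv)=\sum_{w\in\Sigma^*}(|w|+1)\,p(w).$$

In that paper, finiteness is deduced from the exponential decay of $p$, which is quoted without proof. To establish the decay, one builds a minimal automaton, shows that the sum of its transition matrices has spectral radius less than 1, and bounds the powers of this sum. Denis et al. (2006) do so by a compactness argument and Gelfand's formula. The later concentration bounds of Denis et al. (2016) involve the same constant $L$, again obtained from a minimal automaton. The shortest proof of the spectral radius bound that we know is that of Balle et al. (2019, Lemma 3.2). It expands an eigenvector in two bases, one indexed by prefixes and one by suffixes, and uses the summability of $p$ on the sets $u\Sigma^*v$.

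We apply this summability directly to the classical rank factorization of the array $(p(uv))_{u,v}$. The minimal automaton, its eigenvalues, the matrix powers and the decay estimate then all drop out of the proof.

Section 2 summarizes the results. Section 3 fixes notation and Section 4 recalls the algorithm. The theorem and its consequences are proved in Section 5. Section 6 gives an example that limits what can be claimed about linear dependencies.

## 2. Overview of Results

Theorem 1 says that the expected squared errors of the projected residuals, summed over all residuals, are at most $4L/n$. It holds for every rational stochastic language, every sample size and every way of breaking ties in the PCA. It contains Proposition 2 of Bailly et al. (2009), together with the rate given in their proof.

The first step of our proof is the simplification described above. The second is the variance computation of the original paper. The third is the usual comparison argument for least squares. The original proof makes this comparison for one residual at a time, although the optimality of PCA only concerns the sum over residuals. We keep the sum, which closes this gap.

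The proof is entirely contained in Section 5.1. Sections 5.2 to 5.4 recover the other convergence statements of the original paper by standard perturbation arguments. One of them needs a correction. A remark after the original Proposition 2 asserts that the estimated coefficients of a linear dependency have expected error $O(n^{-1/2})$. We prove this outside an event of probability $O(1/n)$, and we show that the unrestricted expectation can be infinite.

## 3. Preliminaries

We write $\varepsilon$ for the empty string. For $r:\Sigma^*\to\mathbb R$, let $\|r\|_1=\sum_w|r(w)|$ and $\|r\|=(\sum_w r(w)^2)^{1/2}$. These norms define the spaces $l_1(\Sigma^*)\subseteq l_2(\Sigma^*)$. The linear map $\dot u$, given by $\dot ur(v)=r(uv)$, increases neither norm. Hence $\|\dot up\|\le\|\dot up\|_1\le1$ and $V_p\subseteq l_1(\Sigma^*)$. The orthogonal projection on a finite dimensional subspace $V$ of $l_2(\Sigma^*)$ is written $\Pi_V$. Vectors of $\mathbb R^d$ carry the Euclidean norm, and matrices the operator norm.

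A *multiplicity automaton* with $d$ states consists of a row vector $\iota$, a column vector $\tau$ and a $d\times d$ matrix $M_x$ for each letter $x$. It computes $w\mapsto\iota M_w\tau$, where $M_{x_1\cdots x_k}=M_{x_1}\cdots M_{x_k}$.

Throughout, $p$ is a rational stochastic language of rank $d$, $S$ is a sample of $n\ge 1$ independent strings with law $p$, and $p_S$ is its empirical distribution. The sampling error $\delta\geq0$ is defined by

$$\delta^2=\sum_w\|\dot wp_S-\dot wp\|^2=\sum_{u,v}\big(p_S(uv)-p(uv)\big)^2 .$$

## 4. Principle of the algorithm

### 4.1. Estimating the space of residuals

The estimate of $V_p$ is any subspace of $l_2(\Sigma^*)$ such that

$$V_S\in\operatorname*{Argmin}_{\dim V=d}\ \sum_w\|\dot wp_S-\Pi_V\dot wp_S\|^2. \tag{1}$$

Since $p_S$ has finite support, this is a finite PCA problem, solved by $d$ leading right singular vectors of the matrix $(p_S(uv))_{u,v}$. We write $\Pi$ for $\Pi_{V_S}$.

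This is the space $V^*_{S,d}$ as Bailly et al. (2009) define it. Their pseudocode also centers the rows of the matrix, which in general changes the space. We follow the definition (1).

### 4.2. Building the automaton

Choose a basis $g_1,\dots,g_d$ of $V_S$. Let $\hat\iota$ be the coordinate vector of $\Pi p_S$, let row $i$ of $\hat M_x$ be the coordinate vector of $\Pi\dot xg_i$, and let $\hat\tau_i=g_i(\varepsilon)$. This automaton computes

$$r_S(x_1\cdots x_k)=(\Pi\dot x_k\cdots\Pi\dot x_1\Pi p_S)(\varepsilon),$$

whatever the basis. The same construction applied to $p$ and $V_p$ computes $p$, because every $\dot x$ maps $V_p$ into itself.

## 5. Consistency

### 5.1. Consistency for a target of known rank

**Theorem 1.** *For every rational stochastic language $p$ of rank $d$, the constant $L$ is finite and*

$$\mathbb E\Big[\sum_{w\in\Sigma^*}\|\Pi\dot wp_S-\dot wp\|^2\Big]\le\frac{4L}{n}.$$

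*In particular, $\mathbb E\big[\sup_w\|\Pi\dot wp_S-\dot wp\|\big]\le2\sqrt{L/n}$.*

*Proof.* **Step 1.** Gaussian elimination gives a basis $b_1,\dots,b_d$ of $V_p$ and strings $v_1,\dots,v_d$ such that $b_i(v_j)$ is 1 for $i=j$ and 0 otherwise. The coordinates of $\dot up$ in this basis are its values at the $v_i$, that is,

$$p(uv)=\sum_{i=1}^dp(uv_i)\,b_i(v).$$

Sum over $u$ and $v$. Since $\sum_up(uv_i)\le1$ and $b_i\in V_p\subseteq l_1(\Sigma^*)$, we get $L\le\sum_i\|b_i\|_1<\infty$.

**Step 2.** The variable $np_S(uv)$ is binomial with parameters $n$ and $p(uv)$, so

$$\mathbb E[\delta^2]=\sum_{u,v}\frac{p(uv)(1-p(uv))}{n}\le\frac Ln. \tag{2}$$

**Step 3.** The space $V_p$ is a candidate in (1) and contains every $\dot wp$, so

$$\sum_w\|\dot wp_S-\Pi\dot wp_S\|^2\le\sum_w\|\dot wp_S-\Pi_{V_p}\dot wp_S\|^2\le\delta^2. \tag{3}$$

Thus the families $(\Pi\dot wp_S)_w$ and $(\dot wp)_w$ both lie within distance $\delta$ of $(\dot wp_S)_w$ in $l_2(\Sigma^*\times\Sigma^*)$. By the triangle inequality,

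$$\sum_w\|\Pi\dot wp_S-\dot wp\|^2\le4\delta^2. \tag{4}$$

Both claims follow from (4) and (2), the second because $\mathbb E[\delta]\le\mathbb E[\delta^2]^{1/2}$. □

### 5.2. Convergence of linear dependencies

The remaining results are stated in terms of $\delta$, so we first note that $\delta\to0$ almost surely along an infinite sample. We use Scheffé's argument. Since $|p_S-p|\le1$,

$$\delta^2\le\sum_w(|w|+1)\,|p_S(w)-p(w)|=\sum_w(|w|+1)\big(p_S(w)-p(w)\big)+2\sum_w(|w|+1)\big(p(w)-p_S(w)\big)^+ .$$

As $L<\infty$, the first sum on the right tends to 0 by the strong law of large numbers. The second tends to 0 by the strong law applied to each $w$ and dominated convergence.

Fix strings $u_1,\dots,u_d$ such that the $h_i=\dot u_ip$ form a basis of $V_p$, and put $g_i=\Pi\dot u_ip_S$. For $a\in\mathbb R^d$, let $Ha=\sum_ia_ih_i$ and $Ga=\sum_ia_ig_i$. Let $\sigma=\min_{\|a\|=1}\|Ha\|$, so that $0<\sigma\le1$. Let $\Omega$ be the event $\delta\le\sigma/4$. By (2) and Markov's inequality, $\Omega$ fails with probability at most $16L/(\sigma^2n)$.

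**Proposition 1.** *On $\Omega$, the $g_i$ form a basis of $V_S$, and for every string $v$ the vectors defined by $\dot vp=H\alpha(v)$ and $\Pi\dot vp_S=G\hat\alpha(v)$ satisfy $\|\hat\alpha(v)-\alpha(v)\|\le10\delta/\sigma^2$. Hence $\hat\alpha(v)\to\alpha(v)$ almost surely, and*

$$\mathbb E\Big[\mathbf 1_\Omega\,\sup_v\|\hat\alpha(v)-\alpha(v)\|\Big]\le\frac{10}{\sigma^2}\sqrt{\frac Ln}.$$

*Proof.* By (4) and the Cauchy–Schwarz inequality, $\|(G-H)a\|\le2\delta\|a\|$. On $\Omega$ we therefore have $\|Ga\|\ge\sigma\|a\|/2$, so the $g_i$ form a basis of $V_S$.

For any $\alpha,\hat\alpha\in\mathbb R^d$, we have $G(\hat\alpha-\alpha)=(G\hat\alpha-H\alpha)-(G-H)\alpha$ and $\|\alpha\|\le\|H\alpha\|/\sigma$. So, on $\Omega$,

$$\|H\alpha\|\le1\ \text{ and }\ \|G\hat\alpha-H\alpha\|\le3\delta\quad\Longrightarrow\quad\|\hat\alpha-\alpha\|\le\frac2\sigma\Big(3\delta+\frac{2\delta}\sigma\Big)\le\frac{10\delta}{\sigma^2}. \tag{5}$$

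By (4), this applies to $\alpha(v)$ and $\hat\alpha(v)$. The last two claims follow from $\delta\to0$ and from (2). □

### 5.3. Convergence of the automaton

The $l_1$ continuity of the computed series with respect to the parameters is due to Denis et al. (2006); see also Bailly (2011) for convergence results on the spectral algorithm. It too can be derived from $L<\infty$, by a telescoping argument in the manner of Hsu et al. (2012).

**Proposition 2.** *There are constants $c,C>0$, depending only on $p$, such that $\|r_S-p\|_1\le C\delta$ whenever $\delta\le c$. Hence $\|r_S-p\|_1$ tends to 0 almost surely and is $O(n^{-1/2})$ in probability.*

*Proof.* Assume $\delta\le\sigma/4$. Build $(\hat\iota,\hat M,\hat\tau)$ in the basis $(g_i)$, and build the automaton $(\iota,M,\tau)$ of $p$ in the basis $(h_i)$. By (3) and (4),

$$\|\Pi\dot xg_i-\dot xh_i\|\le\|\Pi\dot x(g_i-\dot u_ip_S)\|+\|\Pi\dot x\dot u_ip_S-\dot x\dot u_ip\|\le\delta+2\delta .$$

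Also $\|\Pi p_S-p\|\le2\delta$ and $|g_i(\varepsilon)-h_i(\varepsilon)|\le2\delta$. Together with (5), this shows that $\|\hat\iota-\iota\|$, $\|\hat\tau-\tau\|$ and $\eta=\sum_{x\in\Sigma}\|\hat M_x-M_x\|$ are all $O(\delta)$.

Row $i$ of $M_w$ is the coordinate vector of $\dot wh_i$, so its norm is at most $\sigma^{-1}\sum_vp(u_iwv)$. Hence $K=\sum_w\|M_w\|\le dL/\sigma$. Let $D_m=\sum_{|w|\le m}\|\hat M_w-M_w\|$. The identity

$$\hat M_w-M_w=\sum_{uxv=w,\ x\in\Sigma}\hat M_u(\hat M_x-M_x)M_v$$

gives $D_m\le(K+D_m)\,\eta K$. Choose $c\le\sigma/4$ so that $\delta\le c$ implies $\eta K\le1/2$. Then $D_m\le2\eta K^2$ for every $m$, and

$$\|r_S-p\|_1\le2\eta K^2\|\hat\iota\|\,\|\hat\tau\|+K\big(\|\hat\iota-\iota\|\,\|\hat\tau\|+\|\iota\|\,\|\hat\tau-\tau\|\big)=O(\delta).\qquad\square$$

### 5.4. Convergence of eigenvalues

For $r\in\{p,p_S\}$, the formula $(T_rf)(w)=\langle\dot wr,f\rangle$ defines an operator of finite rank on $l_2(\Sigma^*)$. It is bounded, since $\sum_w\|\dot wp\|^2\le L$ and $p_S$ has finite support. Let $\lambda_1(r)\ge\lambda_2(r)\ge\cdots$ be the eigenvalues of $T_r^*T_r$, padded with zeros. We use two textbook facts (Horn & Johnson, 2013):

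- the minimum in (1) equals $\sum_{k>d}\lambda_k(p_S)$ (Eckart–Young);
- $\sqrt{\lambda_k(r)}=\max_{\dim W=k}\ \min_{f\in W,\,\|f\|=1}\|T_rf\|$ (Courant–Fischer).

The next statement corresponds to Propositions 3 and 4 of Bailly et al. (2009).

**Proposition 3.** *We have $\mathbb E\big[\sum_{k>d}\lambda_k(p_S)\big]\le L/n$. Moreover, $\big|\sqrt{\lambda_k(p_S)}-\sqrt{\lambda_k(p)}\big|\le\delta$ for every $k$, so $\lambda_k(p_S)\to\lambda_k(p)$ almost surely.*

*Proof.* The first claim follows from the first fact, (3) and (2). For the second, the Cauchy–Schwarz inequality gives $\|T_{p_S}f-T_pf\|\le\delta$ for every unit vector $f$. The two max–min values therefore differ by at most $\delta$. □

## 6. Example

We show that the factor $\mathbf 1_\Omega$ cannot be removed from Proposition 1, even if we only count samples for which $\hat\alpha$ is uniquely defined.

Take $\Sigma=\{a\}$ and $p(a^k)=2^{-k-1}$. Then $d=1$ and $p=2\,\dot ap$. With $u_1=a$ and $v=\varepsilon$, the true coefficient is 2, and its estimate is given by $\Pi p_S=\hat\alpha\,\Pi\dot ap_S$.

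**Proposition 4.** *For every $n\ge7$, the samples for which $\hat\alpha$ is uniquely defined make an infinite contribution to $\mathbb E[|\hat\alpha-2|]$.*

*Proof.* For odd $\ell$, let $S$ consist of $a^\ell$, $a^{\ell+2}$ and $n-2$ copies of $\varepsilon$. This has probability at least $2^{-n-2}4^{-\ell}$.

Consider the symmetric matrix $N=(np_S(a^{i+j}))_{0\le i,j\le\ell+2}$. It has the entry $n-2$ in position $(0,0)$, and is otherwise the adjacency matrix of the path

$$\ell+2,\ \ 0,\ \ \ell,\ \ 2,\ \ \ell-2,\ \ \dots,\ \ \ell-1,\ \ 1,\ \ \ell+1 .$$

So $N$ is nonnegative and irreducible, with a positive diagonal entry. By the Perron–Frobenius theorem, it has a simple eigenvalue $\mu$ that exceeds all others in modulus, with a positive unit eigenvector $q$. Also $\mu\ge N_{00}\ge5$. Thus $V_S$ is the line spanned by $q$. We get $\Pi p_S=(\mu q_0/n)\,q$ and $\Pi\dot ap_S=(\mu q_1/n)\,q$, so $\hat\alpha=q_0/q_1$.

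List the entries of $q$ along the path, from vertex $0$ to vertex $\ell+1$, as $y_0,\dots,y_{\ell+1}$, and put $y_{\ell+2}=0$. Then $y_0=q_0$, $y_\ell=q_1$, and $y_{j-1}=\mu y_j-y_{j+1}$ for $1\le j\le\ell+1$. Downward induction on $j$ gives $y_{j-1}\ge4y_j$, so $\hat\alpha\ge4^\ell$.

Each odd $\ell$ therefore contributes at least $2^{-n-2}4^{-\ell}(4^\ell-2)\ge2^{-n-3}$ to the expectation, and the sum over $\ell$ diverges. □

## 7. Conclusion

The consistency of the PCA estimate rests on one observation: an array of finite rank whose rows and columns are summable is itself summable. After that, a binomial variance and a triangle inequality complete the proof. The same observation gives the $l_1$ convergence of the inferred automaton, so exponential decay is not needed anywhere in the analysis. We only use second moments; for exponential tail bounds on the sampling error in operator norm, see Denis et al. (2016).

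## References

Bailly, R. (2011). Quadratic weighted automata: Spectral algorithm and likelihood maximization. *3rd Asian Conference on Machine Learning* (pp. 147–163).

Bailly, R., Denis, F., & Ralaivola, L. (2009). Grammatical inference as a principal component analysis problem. *26th International Conference on Machine Learning* (pp. 33–40).

Balle, B., Panangaden, P., & Precup, D. (2019). Singular value automata and approximate minimization. *Mathematical Structures in Computer Science*, *29*. Numbering as in arXiv:1711.05994.

Carlyle, J. W., & Paz, A. (1971). Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, *5*, 26–40.

Denis, F., Esposito, Y., & Habrard, A. (2006). Learning rational stochastic languages. *19th Conference on Learning Theory* (pp. 274–288). Springer.

Denis, F., Gybels, M., & Habrard, A. (2016). Dimension-free concentration bounds on Hankel matrices for spectral learning. *Journal of Machine Learning Research*, *17*(31), 1–32.

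Fliess, M. (1974). Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, *53*, 197–222.

Horn, R. A., & Johnson, C. R. (2013). *Matrix analysis* (2nd ed.). Cambridge University Press.

Hsu, D., Kakade, S. M., & Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, *78*, 1460–1480.
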